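# Anchor-Free Topic Modeling with Rare Words: Duality and Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinant minimization identifies correlated topics from the population co-occurrence matrix whenever the topics are sufficiently scattered. In practice it is applied to an empirical matrix, and under Zipf's law many words of that matrix remain rare however large the corpus becomes. This paper asks what the criterion estimates in that case. For long documents with sufficiently scattered topic weights and no vocabulary pruning, it converges to a *dual* factorization, in which the topics are multiplied by their correlation matrix. This happens even when anchor words exist. The duality is an involution, so one more matrix product recovers the true topics, which need not be scattered at all. We also determine the limit when a corpus of $T$ tokens is pruned at $\kappa\log T$ occurrences, for every $\kappa>0$ and for short as well as long documents. It follows that, for scattered topics and documents that mix topics, the uncorrected criterion with a cutoff $k=o(T)$ is consistent if and only if $k/\log T\to\infty$.

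## 1 Introduction

A topic model explains a text collection through a few word distributions that each document mixes in its own proportions [1]. Methods that work with word co-occurrences are attractive because they scale well and tolerate correlated topics. The first ones with guarantees required an anchor word for every topic [2, 3]. Huang, Fu and Sidiropoulos [4, 5] replaced this requirement by the weaker *sufficiently scattered* condition. Their algorithm, AnchorFree, finds a simplex of largest volume among the probability vectors in the leading eigenspace of the co-occurrence matrix.

The guarantee in [4] concerns the population matrix. Since the empirical matrix converges to it, one might expect the estimated topics to converge as well. However, every word imposes a hard nonnegativity constraint, and a word seen once counts as much as a word seen a million times. Collecting more text does not remove such words, because it keeps bringing in new ones.

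Rare words are a known source of trouble for anchor-based methods. Lee, Bindel and Mimno [6] reported that these methods choose rare words as anchors, return topics that resemble the overall word distribution, and produce topic correlation matrices with negative entries. Practitioners therefore prune the vocabulary, sometimes choosing the cutoff by grid search [7]. To our knowledge, it has not been asked whether the output has a limit when rare words are kept, or what that limit is.

**Contributions.** We answer this question for a Zipfian vocabulary.

First, we show that the error caused by rare words is systematic and reversible. With long documents and no pruning, AnchorFree converges to an explicit dual of the true factorization, and taking the dual again recovers the truth. The same limit governs anchor-word estimation, and it exhibits the symptoms reported in [6].

Second, we show how pruning moves the limit from the dual to the truth. The transition takes place at cutoffs of order $\log T$, and we compute the limiting feasible set throughout it. This gives a necessary and sufficient condition on the cutoff for consistency.

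## 2 Background

Let the vocabulary be $\{1,2,\dots\}$. The word-topic matrix $C$ has $F\ge2$ linearly independent columns, each a probability vector, and rows $c_v^T$. Documents $d=1,\dots,n$ are independent. Document $d$ draws weights $w_d$ from a law $\mu$ on the unit simplex of $\mathbb R^F$, and then draws $N\ge 2$ words $v_{d1},\dots,v_{dN}$ independently from $Cw_d$. Write
$$T=nN,\qquad m=\mathbb E\,w,\qquad D={\rm Diag}(m),\qquad E=\mathbb E\,ww^T,\qquad P=CEC^T .$$
We assume that $E$ is nonsingular. Note that $E\mathbf 1=m>0$, and that $E$ is diagonal exactly when almost every document has a single topic.

Let $n_v$ be the number of occurrences of word $v$. Given a cutoff $k\ge1$, word $v$ is *retained* if $n_v\ge k$, so $k=1$ means no pruning. The matrix $\hat P$ is the unbiased estimator
$$\frac1{nN(N-1)}\sum_d\sum_{i\ne j}e_{v_{di}}e_{v_{dj}}^T$$
with the rows and columns of all other words set to zero. Let $BB^T$ be the part of $\hat P$ belonging to its $F$ largest eigenvalues, and put
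$$\hat{\mathcal Y}=\{y\in{\rm range}(B):\ y\ge0,\ \mathbf 1^Ty=1\}.$$
The AnchorFree criterion is
$$\operatorname*{maximize}_{M\in\mathbb R^{F\times F}}\ |\det M|\quad\text{subject to every column of }BM\text{ lying in }\hat{\mathcal Y}.\tag{1}$$
Its output is $\hat C=BM$ and $\hat E=\hat C^\dagger\hat P(\hat C^\dagger)^T$. Until Section 3.2, $M$ denotes any global maximizer.

**Definition 1** (sufficiently scattered [4]). Let $\mathcal K=\{x:\|x\|_2\le\mathbf 1^Tx\}$. A set $\mathcal S\subset\mathbb R^F_+$ is *sufficiently scattered* if its dual cone $\mathcal S^*=\{x:s^Tx\ge0\ \forall s\in\mathcal S\}$ lies in $\mathcal K$ and meets the boundary of $\mathcal K$ only along the coordinate rays.

We use the following fact, which is the core of Theorem 1 in [4] and follows from Hadamard's inequality.

**Fact 1.** *If $\mathcal S$ is sufficiently scattered and the columns of $A\in\mathbb R^{F\times F}$ lie in $\mathcal S^*$ and sum to one, then $|\det A|\le1$, with equality exactly for permutation matrices.*

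Existing statistical analyses keep rare words away from the geometric step. They merge them into one symbol [2], assume lower bounds on word frequencies [8, 9], or remove them. The closest work is that of Tran, Liu and Donnat [10], who obtain error rates for a different spectral estimator under Zipf-type decay, using a cutoff of order at least $\sqrt{T\log n}$ occurrences. Deterministic robustness results for volume criteria [11] require every data point to be perturbed only slightly, which fails for the normalized rows of rare words. None of these results describes the estimator below its cutoff.

## 3 Topic Mining with Rare Words

### 3.1 Problem Formulation

We model word frequencies by regular variation, as is standard for infinite urn schemes [12].

**Assumption 1** (Zipfian vocabulary). We have $c_v=p_v\gamma_v$, where $p_v=v^{-1/\beta}\ell(v)$ with $\beta\in(0,1]$ and $\ell>0$ slowly varying. The *profiles* $\gamma_v$ lie in a compact set $\Gamma\subset[0,1]^F\setminus\{0\}$. As $V\to\infty$, the empirical distribution of $\gamma_1,\dots,\gamma_V$ converges weakly to a law with support $\Gamma$.

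Thus rare words relate to the topics in the same way as frequent ones. For example, one may draw the profiles independently from any law with compact support in $\mathbb R_+^F\setminus\{0\}$ and then normalize the columns. The rows of $C$ are sufficiently scattered exactly when $\Gamma$ is.

Assumption 1 is in force throughout. The pair $(C,\mu)$ is fixed, $n\to\infty$ and $k=o(T)$. The length $N$ is either constant, or tends to infinity with $\log N=O(\log n)$. Documents are called *long* if $N/\log n\to\infty$. Estimates converge in probability, in the entrywise $\ell_1$ norm, and up to a permutation of the topics.

We begin with the object that will appear as the limit. The *dual* of a factorization $(C,E)$ is
$$(C,E)^\sharp=\big(CED^{-1},\ DE^{-1}D\big),\qquad D={\rm Diag}(E\mathbf 1).\tag{2}$$
Dual topic $f$ is the distribution of a word, given that another word of the same document came from topic $f$.

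**Proposition 1.** *The dual factors the same matrix $P$, its topics are probability vectors, and its own dual is $(C,E)$. If $E$ is diagonal, the dual equals $(C,E)$. Otherwise the dual topics are not a permutation of the true ones, and $DE^{-1}D$ has a negative entry.*

To see how the dual arises, we rewrite the constraints of (1). For $\theta\in\mathbb R^F$ put $z(\theta)=C(C^TC)^{-1}\theta$, and give each token the *score*
$$Z_{di}(\theta)=\frac1{N-1}\sum_{j\ne i}z_{v_{dj}}(\theta).$$
Its mean given $w_d$ is $\theta^Tw_d$. Let $\bar Z_v(\theta)$ be the average score over the occurrences of $v$, and let
$$\hat g_k(\theta)=\min_{v:\,n_v\ge k}\bar Z_v(\theta).$$

**Lemma 1.** *We have $\hat P\to P$. With probability tending to one there is a linear bijection $y:\mathbb R^F\to{\rm range}(B)$ such that, for all $\theta$ and all retained $v$,*
$$\|y(\theta)-CE\theta\|_1\le\epsilon_n\|\theta\|_2,\qquad \Big|\frac T{n_v}\,y_v(\theta)-\bar Z_v(\theta)\Big|\le\epsilon_n\|\theta\|_2,$$
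*where $\epsilon_n\to0$ in probability. The other entries of $y(\theta)$ vanish.*

In words, each word requires its average score to be nonnegative. For a frequent word this is the population constraint $c_v^TE\theta\ge0$. For a word seen once, in a long document $d$, it is $w_d^T\theta\ge0$. This second constraint describes the document rather than the word.

Intermediate counts are governed by large deviations. Draw $w\sim\mu$. If $N$ is constant, let $Z$ be the score of one token in a document with weights $w$. If $N\to\infty$, let $Z=\theta^Tw$. An occurrence of a word with profile $\gamma$ sees the size-biased law
$$\mathbb E_\gamma[\,\cdot\,]=\mathbb E[(\gamma^Tw)\,\cdot\,]/\gamma^Tm .$$
For $0<r<\infty$ and $0<\kappa<\infty$ define
$$\rho^\gamma_r(\theta)=\sup_{t>0}\ -\frac{r+\log\mathbb E_\gamma e^{-tZ}}t,\qquad g_\kappa(\theta)=\inf_{\gamma\in\Gamma}\rho^\gamma_{\beta/\kappa}(\theta).\tag{3}$$
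Up to sign, $\rho_r^\gamma$ is the entropic value-at-risk [13]. At the two ends put
$$g_0(\theta)=\min_{w\in{\rm supp}\,\mu}\theta^Tw,\qquad g_\infty(\theta)=\min_{\gamma\in\Gamma}\frac{\gamma^TE\theta}{\gamma^Tm}.$$

**Lemma 2.** *Let $k/\log T\to\kappa\in[0,\infty]$, with long documents if $\kappa=0$. Then $\hat g_k\to g_\kappa$ in probability, uniformly on bounded sets.*

This is an analogue, for the words of a corpus, of the Erdős–Rényi law for averages over windows of logarithmic length [14]. It determines the limit of the whole optimization problem. Define
$$\mathcal Q_\kappa=\{x:\ \mathbf 1^Tx=1,\ g_\kappa(E^{-1}x)\ge0\}.$$

**Theorem 1** (limit). *Under the hypotheses of Lemma 2, $\hat{\mathcal Y}\to C\mathcal Q_\kappa$ in probability, in the $\ell_1$ Hausdorff distance. Moreover, the distance from $(\hat C,\hat E)$ to*
$$\big\{(CA,\ A^{-1}EA^{-T}):\ A\text{ maximizes }|\det A|\text{ among matrices with columns in }\mathcal Q_\kappa\big\}$$
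*tends to zero in probability.*

The set $\mathcal Q_\infty=\{x:Cx\ge0,\ \mathbf 1^Tx=1\}$ is the population feasible set of [4]. The set $\mathcal Q_0$ does not depend on $C$ at all. Our two main results describe these two ends.

**Theorem 2** (duality). *Suppose that documents are long, $k=o(\log T)$, and $D^{-1}{\rm supp}\,\mu$ is sufficiently scattered. Then*
$$(\hat C,\hat E)\to(C,E)^\sharp\qquad\text{and}\qquad(\hat C,\hat E)^\sharp\to(C,E).$$

The hypothesis on $\mu$ holds whenever its support contains the vertices $e_1,\dots,e_F$. This includes every Dirichlet law and every nondegenerate logistic-normal law.

**Theorem 3** (cutoff). *Suppose that the rows of $C$ are sufficiently scattered.*

*(a) If $k/\log T\to\infty$, then $(\hat C,\hat E)\to(C,E)$.*

*(b) Suppose that $E$ is not diagonal, or that $N$ is constant and two topics share a word. If $k=O(\log T)$, there are $f$ and $\delta>0$ such that, with probability tending to one, every point of $\hat{\mathcal Y}$ is at $\ell_1$ distance at least $\delta$ from topic $f$.*

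By passing to subsequences, we see that for the models in (b) the criterion is consistent if and only if $k/\log T\to\infty$. Below this scale a true topic is infeasible, so no change of objective or solver in (1) can help.

If some documents are pure, the dual persists up to an explicit multiple of $\log T$.

**Proposition 2.** *Let $N\to\infty$, let $\mu(\{e_f\})>0$ for all $f$, and put*
$$\pi_f=\mu(\{e_f\})\max_{\gamma\in\Gamma}\frac{\gamma^Te_f}{\gamma^Tm}.$$
*For $0<\kappa<\infty$, we have $\mathcal Q_\kappa=\mathcal Q_0$ if and only if $\kappa\log(1/\pi_f)\le\beta$ for all $f$. In that case the conclusions of Theorem 2 hold when $k/\log T\to\kappa$, however slowly $N$ grows.*

**Remark 1.** It is known that scattered or pure documents identify the topics from the full word-document matrix [15, 16, 17]. Theorem 2 shows that (1), which was designed to exploit scattered *words*, switches to this other source of identifiability on its own, and reports the answer in dual coordinates.

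**Remark 2.** The experiments in [4] use single-category articles. Their idealization, a diagonal $E$, is exactly the case in which the dual coincides with the truth. Those experiments also use tf-idf weighting, whereas our theorems concern raw counts.

### 3.2 Dual AnchorFree: A One-Line Correction

Problem (1) is nonconvex. In [4] it is handled by updating one column of $M$ at a time, at the cost of two linear programs per column. When ${\rm supp}\,\mu$ contains the vertices, $\mathcal Q_0$ is a simplex, and one pass over the columns suffices.

> **Algorithm 1: Dual AnchorFree**
>
> 1. Form $\hat P$ with a cutoff $k=o(\log T)$, for instance $k=1$, and compute $B$.
> 2. Draw $M$ with independent standard Gaussian entries.
> 3. For $f=1,\dots,F$, replace column $f$ of $M$ by a vector $a$ that maximizes $|\det M|$ subject to $Ba\in\hat{\mathcal Y}$.
> 4. Set $\hat C=BM$ and $\hat E=\hat C^\dagger\hat P(\hat C^\dagger)^T$.
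> 5. Return $(\hat C,\hat E)^\sharp$. The topics are the columns of $\hat C\hat E\,{\rm Diag}(\hat E\mathbf 1)^{-1}$.

The same correction applies to anchor-word estimation. By this we mean choosing $F$ rows of the row-normalized $\hat P$ with the successive projection algorithm (SPA) [18], and then applying RecoverL2 [3]. The latter fits each normalized row $v$ by least squares as a convex combination of the chosen rows, with weights $a_{vf}$, and sets $\hat C(v,f)\propto(\hat P\mathbf 1)_v\,a_{vf}$. We compute $\hat E$ as in step 4.

**Proposition 3.** *Suppose that documents are long, $k=o(\log T)$, and ${\rm supp}\,\mu$ contains $e_1,\dots,e_F$.*

*(a) The output of Algorithm 1 converges to $(C,E)$.*

*(b) Anchor-word estimation converges to $(C,E)^\sharp$, whether or not $C$ has anchor words.*

## 4 Examples

The following limits are computed from the theorems. They are not simulations.

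**Latent Dirichlet allocation.** Let $\mu$ be Dirichlet with parameter $\alpha_0m$, and let $q=Cm$ be the overall word distribution. Then $E=(D+\alpha_0mm^T)/(1+\alpha_0)$. For long documents without pruning,
$$\hat C\to\frac{C+\alpha_0\,q\mathbf 1^T}{1+\alpha_0},\qquad\hat E\to(1+\alpha_0)D-\alpha_0mm^T .$$
Every topic is diluted by the overall word distribution, and every off-diagonal entry of the limit of $\hat E$ is negative. Both effects agree qualitatively with [6].

The population matrix does not identify this model when $\alpha_0$ is unknown. For $(1+\alpha_0)^{-1/2}<s<1$, the topics $sC+(1-s)q\mathbf 1^T$ with concentration $s^2(1+\alpha_0)-1$ give the same $P$. All these models satisfy Assumption 1, so Algorithm 1 tells them apart from $\hat P$ alone. The information it uses is carried by the sampling error.

**Two topics with anchors.** Let $\Gamma$ contain $e_1$ and $e_2$. Let $\mu$ give mass $1/4$ to each vertex and $1/2$ to the midpoint, and let $N\to\infty$. The anchor profiles give the stochastically extreme laws of $w_1$, so they give the binding constraints.

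Half of the occurrences of an anchor word fall in pure documents on average. By (3), the largest such fraction among retained anchor words tends to the solution $s\in[1/2,1]$ of
$$s\log(2s)+(1-s)\log(2-2s)=\min(\beta/\kappa,\ \log2).$$
The resulting constraints are $(1+2s)x_1+(1-2s)x_2\ge0$ and its mirror image. Hence each estimated topic contains a share $(2s-1)/(4s)$ of the other topic.

| $\kappa/\beta$ | $\le1.44$ | $4.12$ | $31.7$ | $162$ | $4800$ |
|---|---|---|---|---|---|
| share of the wrong topic | 25% | 20% | 10% | 5% | 1% |

The first column is the plateau of Proposition 2. Beyond it, the share decays only like $\sqrt{\beta/(2\kappa)}$.

## 5 Conclusion

We determined what the anchor-free criterion estimates on a Zipfian corpus. Frequent words impose the geometry of the topics, rare words impose the geometry of the documents, and the two exchange roles at $\log T$ occurrences. One can therefore prune above this scale and rely on scattered topics, or keep every word of a long-document corpus, rely on scattered documents, and take the dual. We have not obtained convergence rates. For $k=o(\log T)$ and documents that are not long, Theorem 3(b) proves inconsistency, but the exact limit remains open.

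---

# Supplementary Material

We write "w.h.p." for "with probability tending to one". Put $q_v=c_v^Tm$ and $m_*=\min_{\gamma\in\Gamma}\gamma^Tm>0$. Then $c_v^Tw\le p_v$ for every weight vector $w$, and $q_v\ge m_*p_v$. In particular, $\sum_vp_v<\infty$. Since $n_v/T\to q_v$ and $k=o(T)$, every fixed word is retained w.h.p.

## A Proof of Proposition 1

Direct multiplication gives $(CED^{-1})(DE^{-1}D)(CED^{-1})^T=P$. The matrix $ED^{-1}$ is nonnegative with unit column sums, so the dual topics are probability vectors. Since $DE^{-1}D\mathbf 1=DE^{-1}m=m$, the dual has the same $D$, and applying (2) twice returns $(C,E)$.

If $E$ is diagonal, then $E=D$ and the dual is $(C,E)$. Otherwise $E_{fj}>0$ for some $f\ne j$. Then $ED^{-1}$, which also has a positive diagonal, is not a permutation matrix. If $E^{-1}$ were nonnegative, we would have $0=(EE^{-1})_{fj}\ge E_{fj}(E^{-1})_{jj}>0$, a contradiction. **Q.E.D.**

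## B Proof of Lemma 1

Before pruning, each entry of $\hat P$ is an average of $n$ independent $[0,1]$-valued variables whose mean is the corresponding entry of $P$. Fixed words are retained w.h.p., so $\hat P\to P$ entrywise. The entries of $\hat P$ sum to at most one and those of $P$ sum to one. Hence, by dominated convergence,
$$\|\hat P-P\|_1\le2\sum_{v,v'}(P-\hat P)_+(v,v')\to0 .$$

This norm dominates the operator norm on $\ell_2$, and $P$ is positive semidefinite of rank $F$. Thus the top $F$ eigenvalues of $\hat P$ are positive w.h.p. By the Davis–Kahan theorem, the projector $\hat\Pi$ onto ${\rm range}(B)$ converges in operator norm to the projector onto ${\rm range}(C)$.

Set $\hat z(\theta)=\hat\Pi z(\theta)$ and $y(\theta)=\hat P\hat z(\theta)$. Then $\|\hat z-z\|_\infty\le\|\hat z-z\|_2=o_{\mathbb P}(1)\|\theta\|_2$. Since $Pz(\theta)=CE\theta$,
$$\|y(\theta)-CE\theta\|_1\le\|\hat P-P\|_1\|\hat z\|_\infty+\|\hat z-z\|_\infty .$$
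This proves the first bound. As $CE$ has rank $F$, the map $y$ is a bijection onto ${\rm range}(B)$ w.h.p.

Vectors in ${\rm range}(B)$ vanish outside the retained words. Therefore, for retained $v$,
$$y_v(\theta)=\frac1T\sum_{(d,i):\,v_{di}=v}\ \frac1{N-1}\sum_{j\ne i}\hat z_{v_{dj}}(\theta).$$
Replacing $\hat z$ by $z$ gives the second bound. **Q.E.D.**

## C Proof of Lemma 2

The functions $\hat g_k$ are concave, positively homogeneous and Lipschitz with a deterministic constant. It therefore suffices to prove convergence for fixed $\theta$, and $g_\kappa$ inherits the three properties. For fixed $\theta$, all scores lie in a fixed bounded interval.

### Preliminaries

*Properties of $\rho$.* Fix $\gamma$ and $r\in(0,\infty)$, and let $\Phi(t)$ be the function maximized in (3).

**(P1)** We have $\operatorname{ess\,inf}Z\le\rho_r^\gamma\le\mathbb E_\gamma Z$ under $\mathbb P_\gamma$. The second inequality is strict unless $Z$ is $\mathbb P_\gamma$-almost surely constant.

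Indeed, $\Phi$ is continuous and $\Phi(t)\le\mathbb E_\gamma Z-r/t$ by Jensen's inequality. Also, $\Phi(t)\to\operatorname{ess\,inf}Z$ as $t\to\infty$. Since $\mathbb E_\gamma Z=\gamma^TE\theta/\gamma^Tm$, it follows that $g_\kappa\le g_\infty$.

**(P2)** If $\mathbb P_\gamma(Z\le a)\ge e^{-r}$, then $\rho^\gamma_r\le a$.

This holds because $\mathbb E_\gamma e^{-tZ}\ge e^{-r-ta}$.

**(P3)** For $t>0$ put
$$\phi_t(s)=-ts-\log\mathbb E_\gamma e^{-tZ},\qquad\lambda(t)=\mathbb E_\gamma[Ze^{\phi_t(Z)}],\qquad H(t)=\mathbb E_\gamma[\phi_t(Z)e^{\phi_t(Z)}].$$
If $\rho_r^\gamma<a$, then some $t>0$ satisfies $H(t)<r$ and $\lambda(t)<a$.

To see this, note that $H$ is continuous and nonnegative, that $H(0+)=0$, and that $\Phi(t)=\lambda(t)+(H(t)-r)/t$. If $H$ first reaches $r$ at $t_*$, then $\lambda(t_*)=\Phi(t_*)<a$, and we take $t$ slightly below $t_*$. Otherwise $H<r$ everywhere, and $\lambda(t)\le\rho^\gamma_r+r/t<a$ for large $t$.

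*One document.* Let $h$ be the number of occurrences of $v$ in a document, and let $\sum'$ denote summation over these occurrences. Let $\mathbb E_{\gamma,N}$ be the size-biased expectation with the actual score at length $N$. Given $w$, that score has mean $\theta^Tw$ and variance $O(1/N)$. So for continuous $\phi$, we have $\mathbb E_{\gamma,N}\phi(Z)\to\mathbb E_\gamma\phi(Z)$ uniformly on $\Gamma$, with equality when $N$ is constant. The limit is continuous in $\gamma$.

Given $w$, a token is independent of its own score. Hence
$$\mathbb E\,{\textstyle\sum'}\phi(Z_i)=Nq_v\,\mathbb E_{\gamma_v,N}\phi(Z).\tag{4}$$
Given $w$, the count $h$ is binomial with success probability at most $p_v$. For fixed $b\ge1$ and $Np_v\le1$, it follows that
$$\mathbb E[b^h;\,h\ge2]\le\mathbb E\Big[\tbinom h2b^h\Big]\le\tbinom N2(bp_v)^2e^{bNp_v}=O((Np_v)^2).\tag{5}$$
The expression $e^{\sum'\phi(Z_i)}-1-\sum'(e^{\phi(Z_i)}-1)$ vanishes for $h\le1$ and is bounded in absolute value by $b^h$ for a suitable $b$. Thus
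$$\mathbb E\,e^{\sum'\phi(Z_i)}=1+Nq_v\big(\mathbb E_{\gamma_v,N}e^{\phi(Z)}-1\big)+O((Np_v)^2).\tag{6}$$

### Lower bound for $0<\kappa\le\infty$

Fix $a<g_\kappa(\theta)$. We show that w.h.p. no retained word has $\bar Z_v\le a$. We divide the words into three classes, using a large constant $R$.

*Words with $Tp_v>R\log T$.* For one document let $Y=\sum'(Z_i-a)$. Then $|Y|\le bh$ for a constant $b$. By (4), $\mathbb EY\ge c_1Np_v$, where $c_1=m_*(g_\infty(\theta)-a)>0$.

Put $\tau=\tau_0/(1+Np_v)$ with $\tau_0\le1/b$. Differentiating the binomial generating function twice gives $\mathbb E[h^2e^{\tau bh}]\le e^4Np_v(1+Np_v)$. Using $e^{-s}\le1-s+s^2e^{|s|}$, we obtain
$$\mathbb Ee^{-\tau Y}\le1-\tau Np_v(c_1-e^4b^2\tau_0)\le e^{-c_1\tau Np_v/2}$$
for a small constant $\tau_0$. Independence of the documents and Markov's inequality give
$$\mathbb P(n_v\ge1,\ \bar Z_v\le a)\le e^{-c_2\min(Tp_v,\,n)},\qquad c_2=c_1\tau_0/4 .$$
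There are $O(T)$ such words and $\log T=o(n)$. The union bound therefore tends to zero if we take $R>2/c_2$.

*Words that are not retained.* We have $\mathbb P(n_v\ge k)\le(eTp_v/k)^k$. Summed over the words with $Tp_v\le u$, this is at most $O(T)(eu/k)^{k-1}$. If $\kappa=\infty$, the sum tends to zero for $u=R\log T$, which completes that case. If $\kappa<\infty$, it tends to zero for $u=1$.

*Words with $1<Tp_v\le R\log T$, when $\kappa<\infty$.* Put $r=\beta/\kappa$. For every $\gamma\in\Gamma$, some $t>0$ satisfies $\mathbb E_\gamma e^{-t(Z-a)}<e^{-r}$. By compactness, there are $s>r$, $\delta>0$ and a finite set of values of $t$ with the following property. For large $n$ and every $\gamma\in\Gamma$, one of these values gives
$$\mathbb E_{\gamma,N}\,e^{s-t(Z-a)}\le1-\delta .$$

Apply (6) with $\phi(Z)=s-t(Z-a)$. Since $q_v\ge m_*p_v$ and $Np_v\le R\log T/n\to0$, the right side of (6) is at most one for large $n$. On the event $\{n_v\ge k,\ \bar Z_v\le a\}$, the sum of $\phi$ over all occurrences of $v$ is at least $sk$. So this event has probability at most $e^{-sk}=T^{-s\kappa+o(1)}$. There are at most $T^{\beta+o(1)}$ such words and $s\kappa>\beta$, so the union bound tends to zero.

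### Upper bound for $0<\kappa<\infty$

Fix $a>g_\kappa(\theta)$. We find a retained word with $\bar Z_v\le a$ by a truncated second-moment argument. Choose $\gamma$ with $\rho^\gamma_{\beta/\kappa}<a$, take $t$ from (P3), and write $\phi=\phi_t$. Choose $\varepsilon>0$ and $\beta'$ with
$$(1+\varepsilon)\kappa H(t)<\beta'<\beta .$$

*Candidate words.* Let $V$ be the largest index with $Tp_V\gamma^Tm\ge(1+\varepsilon)k$. By regular variation, $V=T^{\beta+o(1)}$ and $Tp_V\gamma^Tm/k\to1+\varepsilon$. Let
$$S=\{v\in[V,(1+\delta_n)V]:\ \|\gamma_v-\gamma\|_2<\delta_n\}.$$
For constant $\delta_n$, Assumption 1 gives $\liminf|S|/V>0$. We may therefore let $\delta_n\to0$ so slowly that $|S|=T^{\beta+o(1)}$. Uniformly over $v\in S$, we then have $\gamma_v\to\gamma$, $Tq_v/k\to1+\varepsilon$ and $Np_v=O(k/n)$. All estimates below are uniform over $S$.

*Change of measure.* For a document, let $\psi_v$ equal $1$ if $v$ is absent, $e^{\phi(Z_i)}$ if $v$ occurs only at position $i$, and $0$ if $v$ occurs more than once. Since $\mathbb E_\gamma e^{\phi(Z)}=1$, equations (5) and (6) give $\mathbb E\psi_v=1+o(k/n)$. Put
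$$L_v=\prod_{d=1}^n\frac{\psi_v(\text{document }d)}{\mathbb E\psi_v},$$
and let $\mathbb P^v$ be the law with density $L_v$.

Under $\mathbb P^v$ the documents are independent and identically distributed, and each contains $v$ at most once. By (4) and (5), $n_v$ is binomial with mean $(1+\varepsilon+o(1))k$. Given $n_v$, the scores of the occurrences are independent and identically distributed. Their mean is $\lambda(t)+o(1)$, and the mean of their $\phi$-values is $H(t)+o(1)$. Moreover, $\log L_v$ equals the sum of these $\phi$-values plus $o(k)$. As $k\to\infty$, Chebyshev's inequality shows that the event
$$\mathcal A_v=\{n_v\ge k,\ \bar Z_v\le a,\ L_v\le T^{\beta'}\}$$
satisfies $\mathbb P^v(\mathcal A_v)\to1$.

*Second moment.* Let $X=\sum_{v\in S}L_v\mathbf 1_{\mathcal A_v}$, so that $\mathbb EX=(1-o(1))|S|$. The variable $\psi_v-1$ is bounded and vanishes when $v$ is absent. Two distinct words $v,v'$ both occur in a given document with probability at most $N^2p_vp_{v'}$. Hence ${\rm Cov}(\psi_v,\psi_{v'})=O(k^2/n^2)$, and
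$$\mathbb E\,L_vL_{v'}=\big(1+O(k^2/n^2)\big)^n=1+o(1),$$
because $k=O(\log n)$. Therefore
$$\mathbb EX^2\le|S|T^{\beta'}+(1+o(1))|S|^2=(1+o(1))|S|^2 .$$
By the Cauchy–Schwarz inequality, $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\to1$. Thus $\hat g_k(\theta)\le a$ w.h.p.

### The remaining cases

Let $\kappa=\infty$. Every fixed word is retained w.h.p., and $\bar Z_v\to\gamma_v^TE\theta/\gamma_v^Tm$ by (4) and Chebyshev's inequality. The profiles are dense in $\Gamma$, which gives the upper bound.

Let $\kappa=0$, and let $\eta_d$ be the empirical word distribution of document $d$. For long documents,
$$\max_d\|\eta_d-Cw_d\|_1\to0\quad\text{in probability}.\tag{7}$$
Indeed, choose $V_0$ so that every topic has mass at most $\varepsilon$ beyond $V_0$. By Hoeffding's inequality, the first $V_0$ coordinates of every $\eta_d$ are accurate to $\varepsilon/V_0$, except with probability at most $2nV_0e^{-2N\varepsilon^2/V_0^2}\to0$. The full $\ell_1$ error is then at most $4\varepsilon$.

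By (7), all scores equal $\theta^Tw_d+o_{\mathbb P}(1)$ uniformly, so $\hat g_k\ge g_0-o_{\mathbb P}(1)$. In the other direction, for every $\kappa'>0$ and large $n$,
$$\hat g_k\le\hat g_{\lceil\kappa'\log T\rceil}\to g_{\kappa'}.$$
Every $w\in{\rm supp}\,\mu$ has $\gamma^Tw>0$ for some $\gamma\in\Gamma$. So for $a>g_0(\theta)$, some $\gamma$ has $\mathbb P_\gamma(Z\le a)>0$. By (P2), $g_{\kappa'}(\theta)\le a$ for small $\kappa'$. **Q.E.D.**

## D Proof of Theorem 1

By the subsequence criterion for convergence in probability, we may assume that the limits in Lemmas 1 and 2 hold almost surely. Since $g_\kappa\le g_\infty$, every $x\in\mathcal Q_\kappa$ has $Cx\ge0$ and $\|Cx\|_1=1$. Thus $\mathcal Q_\kappa$ is compact.

*Outer inclusion.* Suppose that $y(\theta_n)\in\hat{\mathcal Y}$. Then $\|y(\theta_n)\|_1=1$, so $\theta_n$ is bounded by Lemma 1. The same lemma gives $\hat g_k(\theta_n)\ge-o(1)$. Every limit point $\theta$ therefore satisfies $g_\kappa(\theta)\ge0$ and $\mathbf 1^TE\theta=1$. Along the corresponding subsequence, $y(\theta_n)\to CE\theta\in C\mathcal Q_\kappa$.

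*A strictly feasible point.* Let $\theta_0=C^TC\mathbf 1$. Both $\theta_0$ and $z(\theta_0)=C\mathbf 1$ have positive entries. Hence $g_0(\theta_0)>0$, $g_\infty(\theta_0)>0$, and $Z>0$ almost surely. As $t\to\infty$,
$$\sup_{\gamma\in\Gamma}\mathbb E_\gamma e^{-tZ}\le m_*^{-1}\mathbb Ee^{-tZ}\to0 .$$
So $g_\kappa(\theta_0)>0$ for every $\kappa$. In particular, $\mathcal Q_\kappa$ contains $F$ linearly independent points.

*Inner inclusion.* Let $x\in\mathcal Q_\kappa$ and $\theta=E^{-1}x+\varepsilon\theta_0$. Concavity and homogeneity give $g_\kappa(\theta)\ge\varepsilon g_\kappa(\theta_0)>0$. By the two lemmas, $y(\theta)\ge0$ for large $n$. Its normalization lies in $\hat{\mathcal Y}$ and converges to a point within $O(\varepsilon)$ of $Cx$. Applying this to a finite net of $\mathcal Q_\kappa$ proves Hausdorff convergence.

*Maximizers.* Write $y(\theta)=BJ\theta$ with $J$ invertible. In the variable $A=EJ^{-1}M$, problem (1) maximizes $|\det A|$ over matrices whose columns lie in a set converging to $\mathcal Q_\kappa$. Every limit point $A$ of maximizers is therefore a maximizer for $\mathcal Q_\kappa$, and is invertible. Along the corresponding subsequence, $\hat C\to CA$ and $\hat E\to A^{-1}EA^{-T}$. **Q.E.D.**

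## E Proof of Theorem 2

Substitute $x=ED^{-1}\xi$. Then $\mathbf 1^Tx=\mathbf 1^T\xi$, and $g_0(E^{-1}x)\ge0$ says that $\xi\in(D^{-1}{\rm supp}\,\mu)^*$. The substitution multiplies all determinants by the same constant. By Fact 1, the maximizers for $\mathcal Q_0$ are the column permutations of $A=ED^{-1}$. Since $A^{-1}EA^{-T}=DE^{-1}D$, Theorem 1 gives the first limit.

The map (2) is continuous at $(C,E)^\sharp$, because $DE^{-1}D$ is invertible with positive row sums. The second limit now follows from Proposition 1. **Q.E.D.**

## F Proof of Theorem 3

Part (a) follows from Theorem 1 and Fact 1 applied to $\Gamma$.

For (b), choose $0<\kappa<\infty$ with $k\le k':=\lceil\kappa\log T\rceil$. Then $\hat g_k\le\hat g_{k'}\to g_\kappa$. The outer inclusion in Section D uses only this upper bound on $\hat g_k$. Hence $\hat{\mathcal Y}$ lies w.h.p. in any fixed neighborhood of the compact set $C\mathcal Q_\kappa$. It remains to show that some $e_f$ is not in $\mathcal Q_\kappa$.

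Suppose that all of them are. Fix $f$, and take $\theta=E^{-1}e_f$. Every $x\in\Gamma^*\subset\mathcal K$ satisfies $(\mathbf 1-e_f)^Tx\ge\|x\|_2-x_f\ge0$. The convex cone generated by $\Gamma$ is closed, so it contains $\mathbf 1-e_f$. Write
$$\mathbf 1-e_f=\sum_ia_i\gamma^{(i)},\qquad a_i>0,\quad\gamma^{(i)}\in\Gamma .$$
Each $\gamma^{(i)}$ has zero $f$th coordinate, so $\mathbb E_{\gamma^{(i)}}Z=0$. On the other hand, $\rho^{\gamma^{(i)}}_{\beta/\kappa}(\theta)\ge0$ because $e_f\in\mathcal Q_\kappa$. By (P1), $Z=0$ almost surely under each $\mathbb P_{\gamma^{(i)}}$. Summing over $i$ gives $\mathbb E[(1-w_f)\mathbf 1_{Z\ne0}]=0$. Thus, for every $f$,
$$Z(E^{-1}e_f)=0\quad\text{almost surely on }\{w\ne e_f\}.\tag{8}$$

Taking conditional means, $(E^{-1}w)_f=0$ for $\mu$-almost every $w\ne e_f$. Almost every $w$ that is not a vertex would then satisfy $E^{-1}w=0$, which is impossible. Hence $\mu$ is carried by the vertices and $E$ is diagonal. This settles the first case.

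In the second case, $N$ is constant and some word $v$ belongs to two topics. Since $\mu$ is carried by the vertices and $E$ is nonsingular, every vertex has positive mass. For any $f$, one of the two topics, say $j$, differs from $f$. With positive probability, $w=e_j$ and all $N-1$ words entering the score equal $v$. By (8), $z_v(E^{-1}e_f)=0$. As this holds for every $f$, we get $c_v=0$, a contradiction. **Q.E.D.**

## G Proof of Proposition 2

Here $Z=\theta^Tw$, and $g_0(\theta)\ge0$ means $\theta\ge0$. By (P1), $\mathcal Q_0\subset\mathcal Q_\kappa$. Put $r=\beta/\kappa$, and note that $\pi_f=\max_\gamma\mathbb P_\gamma(w=e_f)$.

If $\pi_f\ge e^{-r}$ for all $f$, then (P2) gives $g_\kappa(\theta)\le\min_f\theta_f$. Hence $\mathcal Q_\kappa=\mathcal Q_0$, and Theorem 1 together with Section E gives the two limits.

Suppose instead that $\pi_f<e^{-r}$ for some $f$. For large $t$,
$$\sup_\gamma\mathbb E_\gamma e^{-t(1-w_f)}\le\pi_f+m_*^{-1}\mathbb E\big[e^{-t(1-w_f)};\,w\ne e_f\big]<e^{-r}.$$
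Thus $g_\kappa(\mathbf 1-e_f)>0$. By continuity, $\theta=\mathbf 1-(1+\varepsilon)e_f$ has $g_\kappa(\theta)>0$ and $m^T\theta>0$ for small $\varepsilon>0$. Then $E\theta/m^T\theta$ lies in $\mathcal Q_\kappa\setminus\mathcal Q_0$. **Q.E.D.**

## H Proof of Proposition 3

(a) In the notation of Sections B and D, $J\theta=B^T\hat z(\theta)$. Hence $\|J\theta\|_2^2=\hat z^T\hat P\hat z\to\theta^TE\theta$, that is, $J^TJ\to E$.

Use the coordinates $\Xi=DJ^{-1}M$. In them the feasible set converges to the unit simplex, by Sections D and E. Given the data, the initial columns of $\Xi$ are independent centered Gaussian vectors with covariance $D(J^TJ)^{-1}D\to DE^{-1}D$. We may therefore couple them so that they converge to independent nondegenerate Gaussian vectors.

Consider step 3 for the limiting problem. Suppose that the first $f-1$ columns have become distinct vertices. The determinant is linear in column $f$ and vanishes at these vertices. For $f<F$, its values at the other vertices are, up to sign, the maximal minors of an $(F-f+1)\times(F-f)$ matrix that has a density. Almost surely these minors are nonzero and have distinct absolute values. For $f=F$, only one vertex is left. In both cases the maximizer is unique and is a new vertex.

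A unique maximizer is stable under Hausdorff convergence of the feasible set and uniform convergence of the objective. By induction on $f$, the matrix $\Xi$ produced by step 3 converges to a permutation matrix. Hence step 4 converges to $(C,E)^\sharp$, and step 5 converges to $(C,E)$.

(b) Let $\bar w_v$ be the average of $w_d$ over the occurrences of $v$. By (7), and because fixed words are retained, the pruned share of every document is uniformly $o_{\mathbb P}(1)$. So the normalized row $v$ of $\hat P$ equals $(C\bar w_v)^T+o_{\mathbb P}(1)$ in $\ell_1$, and hence in $\ell_2$, uniformly over retained $v$. Lemma 2 with $\theta=-e_f$ supplies, for each $f$, a retained word with $\bar w_v\to e_f$.

We use the robustness theorem for SPA [18]. It concerns data vectors that are within $\epsilon$ of the convex hull of $F$ linearly independent vectors, with a data vector within $\epsilon$ of each of them. For small $\epsilon$, SPA returns each of the $F$ vectors up to error $O(\epsilon)$, with constants depending only on those vectors. Hence the chosen rows converge to the columns of $C$.

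Since $C$ has rank $F$, the least-squares weights satisfy $a_v=\bar w_v+o_{\mathbb P}(1)$. For fixed $v$, we have $\bar w_v\to Ec_v/q_v$ and $(\hat P\mathbf 1)_v\to q_v$. Therefore
$$(\hat P\mathbf 1)_v\,a_{vf}\to(CE)_{vf}.$$
This convergence holds in $\ell_1$, because $0\le a_{vf}\le1$ and $\hat P\mathbf 1\to Cm$ in $\ell_1$. Normalizing the columns gives $\hat C\to CED^{-1}$, and then $\hat E\to DE^{-1}D$. **Q.E.D.**
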